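# The exact worst-case error of a regularized Taylor method for generalized equations with the Aubin property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in f(x)+G(x)$ in Banach spaces, where $\nabla^pf$ is $L$-Lipschitz, $G$ has closed graph and $(f+G)^{-1}$ is $M$-pseudo-Lipschitz. For $p=2$, Geoffroy, Hilout and Piétrus showed that near a solution the Taylor iteration admits a cubically convergent sequence. We analyse a regularized form of this iteration, whose steps are chosen without knowing a solution. It converges from nearby points if the assumptions hold locally, and from every point if they hold globally. Its steps eventually solve the unregularized Taylor inclusion, and it has order $p+1$ with any constant $C>ML/(p+1)!$. We bound the error explicitly at every step. Under the global assumptions we show that, as $C\downarrow ML/(p+1)!$, this gives the exact minimax error, over all Banach spaces, of methods that evaluate $f,\dots,\nabla^pf$ once per step, even with memory and randomization.

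## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $f:X\to Y$ a function and $G:X\rightrightarrows Y$ a set-valued map. We seek a solution of

$$0\in f(x)+G(x).\tag{1}$$

We write $F=f+G$ and $S=F^{-1}(0)$. We fix an integer $p\ge1$, put $q=p+1$, and denote the Taylor polynomial of $f$ at $u$ by

$$T_u(x)=\sum_{j=0}^p\frac1{j!}\nabla^jf(u)(x-u)^j .$$

The Taylor iteration for (1) is

$$0\in T_{x_k}(x_{k+1})+G(x_{k+1}).\tag{2}$$

For $p=1$, Dontchev [4] obtained local quadratic convergence under a pseudo-Lipschitz condition. For $p=2$, Geoffroy, Hilout and Piétrus [7, Theorem 3.1] showed that, given $C>ML/6$, every point close enough to a solution $x^*$ starts some sequence satisfying (2) and $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^3$. Later work treats perturbed problems [8], Hölder conditions [1] and semistable solutions [2]. Roubal and Valdman [16] prove local and semilocal cubic convergence for a Halley-type variant. All these results require a good starting point.

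For equations in finite dimension with a uniformly surjective derivative, global estimates with $p=1$ are due to Nesterov [13] and to Polyak and Tremba [14]. Nabou and Necoara [11] study regularized Taylor models of any order for composite least squares. Lower complexity bounds are known for Gauss–Newton-type methods [17] and for finding stationary points [3]. Jang and Ryu [10] give exact lower bounds for higher-order methods applied to contractions.

Here we attach to (1) the following scheme. Set

$$\Gamma_u=\{(x,w)\in X\times Y: w\in T_u(x)+G(x)\},\qquad U_u(x,w)=\|w\|+\frac L{q!}\|x-u\|^q .$$

Given a tolerance $\varepsilon>0$, choose $(x_{k+1},w_{k+1})\in\Gamma_{x_k}$ such that

$$U_{x_k}(x_{k+1},w_{k+1})\le(1+\varepsilon)\inf_{\Gamma_{x_k}}U_{x_k},\qquad\text{taking }w_{k+1}=0\text{ whenever possible.}\tag{3}$$

The regularization is that of [13, 11], carried over to inclusions. When $w_{k+1}=0$, the step is a nearly shortest solution of (2), a selection used for $p=1$ in [15].

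Our contribution is the exact analysis of (3). Theorem 3.1 extends the theorem of [7] to every order, to every sequence generated by (3) and, under global assumptions, to every starting point. Theorem 4.1 shows that no method can improve its error bound at any step. For $p=2$, under the global assumptions, it follows that passing from a distance $\delta\ge(ML)^{-1/2}$ from $S$ to a small distance $\xi$ takes

$$\tfrac12(ML)^{3/2}\delta^3+\log_3\log\frac1{\xi\sqrt{ML}}+O(1)$$

evaluations of $(f,\nabla f,\nabla^2f)$ in the worst case. The power $\delta^{p+1}$ already appears, up to constant factors, in the distance-based bounds of [3] for stationary points. To our knowledge, the exact worst-case error for (1) was not known even for $p=1$.

We count evaluations only, not the work of solving the subproblems, which may be nonconvex. Our extremal problems are posed in $\ell^1$ spaces and have non-isolated solutions. We claim no optimality in Hilbert spaces, in a fixed finite dimension, or for $G=0$.

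Section 2 collects the tools and the hypotheses. Section 3 proves convergence, and Section 4 proves optimality.

## 2. Preliminaries and standing assumptions

We write $B_r(x)$ for the closed ball and $t_+=\max\{t,0\}$. The distance to the empty set is $+\infty$.

**Definition 2.1.** A map $\Phi:Y\rightrightarrows X$ is *$M$-pseudo-Lipschitz* (or has the *Aubin property* with constant $M$) around a point $(y,x)$ of its graph if there are neighbourhoods $W$ of $y$ and $O$ of $x$ such that

$$\operatorname{dist}(x',\Phi(y''))\le M\|y'-y''\|\quad\text{for all }y',y''\in W,\ x'\in\Phi(y')\cap O .$$

In place of the fixed point lemma used in [7], we rely on Ekeland's principle [6].

**Lemma 2.1.** *Let $(\mathcal K,d)$ be a nonempty complete metric space, let $g:\mathcal K\to[0,\infty)$ be continuous and let $\nu>0$. There is $z\in\mathcal K$ such that $g(z)\le g(z')+\nu\,d(z,z')$ for all $z'\in\mathcal K$.*

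The error will be described by two scalar functions. For $c>0$ put

$$m_c(t)=t-ct^q,\qquad \tau_c=(2qc)^{-1/p},\qquad \theta_c=m_c(\tau_c)=\Big(1-\frac1{2q}\Big)\tau_c,\qquad \gamma_c=\frac pq\,\tau_c .$$

Then $m_c'\ge\frac12$ on $[0,\tau_c]$, and $c\tau_c^q=\tau_c/(2q)=\theta_c-\gamma_c$. The function $t-2ct^q$ increases on $[0,\tau_c]$ to its maximum $\gamma_c$ and decreases afterwards. Define

$$\varphi_c(r)=\begin{cases}ct^q,\ \text{ where }t\in[0,\tau_c],\ m_c(t)=r,&\text{if }0\le r\le\theta_c,\\ r-\gamma_c&\text{if }r\ge\theta_c,\end{cases}$$

$$\psi_c(r)=\begin{cases}\varphi_c(r)&\text{if }0\le r\le\tau_c,\\ 2cr^q&\text{if }r\ge\tau_c.\end{cases}$$

Both functions are increasing in $r$ and continuous in $(c,r)$.

**Lemma 2.2.** *Let $r,t\ge0$.*

*(a) $r-\gamma_c\le\varphi_c(r)\le\max\{r-\gamma_c,\,c\tau_c^q\}$, and $\varphi_c(r)\le\min\{r,\psi_c(r)\}$.*

*(b) If $r\le\theta_c$, then $cr^q\le\varphi_c(r)\le\frac{\theta_c}3(r/\theta_c)^q$. Moreover $\varphi_c(r)\sim cr^q$ as $r\to0$.*

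*(c) $\varphi_c(r)\le(r-|m_c(t)|)_++ct^q$.*

*(d) If $c<C$ and $R>0$, there is $\varepsilon>0$ such that $(1+\varepsilon)\varphi_c\le\varphi_C$ and $(1+\varepsilon)\psi_c\le\psi_C$ on $[0,R]$.*

*Proof.* Put

$$H_c(r,t)=(r-m_c(t))_++ct^q=\max\{r-t+2ct^q,\ ct^q\}.$$

The first entry of the maximum decreases in $t$ up to $\tau_c$ and then increases. The second entry increases, and the two agree when $m_c(t)=r$. Hence

$$\varphi_c(r)=\min_{t\ge0}H_c(r,t),\qquad\psi_c(r)=\min_{t\ge r}H_c(r,t),$$

and for $r>0$ both minima are attained at some $t>0$. Together with the definitions, this gives (a). It also gives (c) when $m_c(t)\ge0$. If $m_c(t)<0$, then $|m_c(t)|\le ct^q$, so the right side of (c) is at least $r$.

For (b), let $m_c(t)=r$ with $0<t\le\tau_c$. Then $t/r=(1-ct^p)^{-1}$ lies in $[1,\tau_c/\theta_c]$ and tends to $1$ as $r\to0$. Also $c\tau_c^q=\theta_c/(2q-1)\le\theta_c/3$.

Finally, $H_c(r,t)<H_C(r,t)$ for $t>0$. So the continuous ratios $\varphi_C/\varphi_c$ and $\psi_C/\psi_c$ exceed $1$ on $(0,R]$. They tend to $C/c$ at $0$, which proves (d). ∎

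For $\delta>0$ we define the numbers $r_k=r_k(c,\delta)$ by

$$r_0=\delta,\qquad r_1=\psi_c(\delta),\qquad r_{k+1}=\varphi_c(r_k)\quad(k\ge1).\tag{4}$$

From $k=1$ on, they decrease by $\gamma_c$ at each step until they enter $[0,\theta_c]$. They then tend to zero with order $q$.

Let $x^*$ be a solution of (1), let $M,L>0$ and $a,b\in(0,+\infty]$, and let $V$ be the open ball with centre $x^*$ and radius $a$. Our hypotheses are:

- **(H0)** the graph of $G$ is closed;
- **(H1)** $f$ is $p$ times Fréchet differentiable on $V$;
- **(H2)** $\nabla^pf$ is $L$-Lipschitz on $V$;
- **(H3)** $F^{-1}$ is $M$-pseudo-Lipschitz around every $(y,x)$ with $x\in V$, $y\in F(x)$ and $\|y\|<b$.

The neighbourhoods in (H3) may depend on $(y,x)$. We call the hypotheses *global* if $a=b=+\infty$, and we put

$$C_*=\frac{ML}{q!}.$$

By (H1) and (H2), for $u,x\in V$,

$$\|f(x)-T_u(x)\|\le\frac L{q!}\|x-u\|^q,\qquad\|\nabla f(x)-\nabla T_u(x)\|\le\frac L{p!}\|x-u\|^p.\tag{5}$$

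**Remark 2.1.** In [7] the map $(T_{x^*}+G)^{-1}$ is assumed to be $M$-pseudo-Lipschitz around $(0,x^*)$. By the Lyusternik–Graves theorem [5, Theorem 5E.1], this property survives the addition to $T_{x^*}+G$ of a function that vanishes at $x^*$ and is $\nu$-Lipschitz near $x^*$, provided $\nu M<1$. Any number above $M/(1-\nu M)$ serves as the new constant. By (5), this applies to $f-T_{x^*}$ with $\nu$ arbitrarily small. The property also passes to nearby points of the graph with the same constant. So the assumptions of [7] imply ours with any $M'>M$ and small $a,b$. Since the condition $C>C_*$ below is strict, nothing is lost.

## 3. Convergence analysis

Given $C>C_*$ and $\delta>0$, let $r_k=r_k(C,\delta)$, $R=\max\{r_0,r_1\}$ and $\ell_k=(r_k/C_*)^{1/q}$. We call $\delta$ *admissible* if

$$R\le Mb\qquad\text{and}\qquad\delta+R+\sum_{k\ge1}\ell_k<a.\tag{6}$$

By Lemma 2.2(b), the series converges and its sum tends to $0$ with $\delta$. Thus all small $\delta$ are admissible, and every $\delta$ is admissible when the hypotheses are global.

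**Theorem 3.1.** *Assume (H0)–(H3). Let $C>ML/(p+1)!$, let $\delta$ be admissible and put $r_k=r_k(C,\delta)$. There is $\varepsilon_0>0$, depending only on $p,C_*,C,\delta$, such that for $0<\varepsilon\le\varepsilon_0$ and $x_0\in B_\delta(x^*)$ the scheme (3) is well defined, and every sequence it generates has the following properties.*

*(i) For all $k\ge1$,*

$$\operatorname{dist}(x_k,S)\le r_k\qquad\text{and}\qquad M\operatorname{dist}(0,F(x_k))\le r_k .$$

*(ii) Relation (2) holds for every $k\ge0$ with $r_k\le\theta_C$.*

*(iii) The sequence converges to a solution $\bar x$ of (1), and*

$$\|x_{k+1}-\bar x\|\le C\|x_k-\bar x\|^{p+1}$$

*for every $k\ge0$ with $r_k\le\eta$. Here $\eta\in(0,\theta_C]$ depends only on $p,C_*,C$.*

In particular, if $\delta\le\eta$, then (ii) and (iii) apply from the first step.

We first fix some notation. Let $c=(C_*+C)/2$ and $\kappa=q!\,c/L$, so that $\kappa>M$ and

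$$\kappa U_u(x,w)=\kappa\|w\|+c\|x-u\|^q .$$

In this section $m,\tau,\theta$ stand for $m_c,\tau_c,\theta_c$.

The next proposition measures how much a point of $\Gamma_u$ can be improved. Deriving openness from Ekeland's principle is a standard device (see Ioffe [9]). Here we let the rate of openness vary with the distance to $u$, and this produces the exact constants.

**Proposition 3.1.** *Assume (H0)–(H3) and let $u\in V$.*

*(a) Let $(z,v)\in\Gamma_u$ satisfy $s:=\|z-u\|\le\tau$ and $U_u(z,v)<b$. Put $r=\kappa\|v\|+m(s)$, and define $t\in[s,\tau]$ by $m(t)=\min\{r,\theta\}$. Then*

$$ct^q\le\varphi_c(r)\le\kappa U_u(z,v).\tag{7}$$

*If $B_t(u)\subset V$, there is $(x,w)\in\Gamma_u$ such that*

$$\|x-z\|\le t-s,\qquad\kappa\|w\|\le(r-\theta)_+,\qquad\kappa U_u(x,w)\le\varphi_c(r).$$

*(b) If $y\in F(u)$, $\|y\|<b$ and $B_{\kappa\|y\|}(u)\subset V$, then $\operatorname{dist}(u,S)\le\kappa\|y\|$.*

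*Proof.* (a) By definition, $\varphi_c(r)=(r-\theta)_++ct^q$. This and Lemma 2.2(c), used with $s$ in place of $t$, give (7).

Put $E=f-T_u$ and $\lambda(x)=s+\|x-z\|$, so that $\lambda(x)\ge\|x-u\|$. The set

$$\mathcal K=\{(x,w)\in\Gamma_u:\ \lambda(x)\le t,\ \ \kappa\|w\|+m(\lambda(x))\le r\}$$

is closed by (H0) and contains $(z,v)$. By Lemma 2.1 there is $(x,w)\in\mathcal K$ such that

$$\kappa\|w\|\le\kappa\|w'\|+\tfrac16\big(\|x'-x\|+\kappa\|w'-w\|\big)\qquad\text{for all }(x',w')\in\mathcal K.\tag{8}$$

Write $\lambda=\lambda(x)$. If $w=0$ or $\lambda=t$, then $\kappa\|w\|\le r-m(t)=(r-\theta)_+$, and all three conclusions follow. Suppose therefore that $w\ne0$ and $\lambda<t$.

The point $y=w+E(x)$ belongs to $F(x)$. Since $s\le\lambda\le\tau$, (5) gives

$$\kappa\|y\|\le r-\lambda+2c\lambda^q\le r-s+2cs^q=\kappa U_u(z,v)<\kappa b .$$

So (H3) applies at $(y,x)$. Take $0<h\le\min\{\kappa\|w\|,t-\lambda\}$ and set $y'=y-hw/(\kappa\|w\|)$. If $h$ is small, then $\operatorname{dist}(x,F^{-1}(y'))\le Mh/\kappa<h$. Choose $x'\in F^{-1}(y')$ with $\|x'-x\|\le h$, and put $w'=y'-E(x')$. Then $(x',w')\in\Gamma_u$ and $\lambda(x')\le\lambda+h\le t$.

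Let $\Delta=m(\lambda+h)-m(\lambda)$, so that $\Delta\ge h/2$. By (5),

$$\kappa\|E(x')-E(x)\|\le\int_0^hqc(\lambda+\xi)^p\,d\xi=h-\Delta .$$

Consequently

$$\kappa\|w'\|\le\kappa\|w\|-\Delta,\qquad\kappa\|w'-w\|\le2h-\Delta\le\tfrac32h .$$

The first inequality and the monotonicity of $m$ show that $(x',w')\in\mathcal K$. Now (8) yields $h/2\le5h/12$, a contradiction.

(b) Repeat the argument with the graph of $F$ in place of $\Gamma_u$, with $E=0$ and $m$ the identity, and with $(z,v)=(u,y)$, $s=0$, $t=r=\kappa\|y\|$. Every $(x,w)\in\mathcal K$ has $\|w\|\le\|y\|<b$, so (H3) applies as before. We obtain $x\in B_t(u)$ and $w\in F(x)$ with $\kappa\|w\|\le r-t=0$. ∎

*Proof of Theorem 3.1.* Put $\alpha=(C/c)^{1/3}>1$. Choose $\varepsilon_0\le\sqrt\alpha-1$ as in Lemma 2.2(d). Note that $r_k\le R<\kappa b$ and $\varphi_C(r_k)\le r_{k+1}$ for all $k\ge0$.

A step (3) exists whenever $x_k\in V$. Indeed, the infimum is finite because $G(x^*)\neq\emptyset$. If it is positive, there is nothing to prove. If it is zero, then $(x_k,0)\in\Gamma_{x_k}$ by (H0).

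For $k\ge1$ put $\rho_k=\kappa U_{x_{k-1}}(x_k,w_k)$, so that

$$c\|x_k-x_{k-1}\|^q\le\rho_k.\tag{9}$$

We prove $\rho_k\le r_k$ by induction. Let $k\ge0$ and assume $\rho_j\le r_j$ for $1\le j\le k$. By (9) and (6),

$$B_{R+\ell_{k+1}}(x_k)\subset V.\tag{10}$$

Hence, by (7), the condition $B_t(x_k)\subset V$ of Proposition 3.1(a) holds whenever $\varphi_c(r)\le r_{k+1}$. We now derive two estimates.

First, we claim that

$$\rho_{k+1}\le(1+\varepsilon)\psi_c(s)\qquad\text{if }z\in S\text{ and }s=\|z-x_k\|\le r_k.\tag{11}$$

With $v=T_{x_k}(z)-f(z)$ we have $(z,v)\in\Gamma_{x_k}$ and $\kappa\|v\|\le cs^q$. Thus $\kappa U_{x_k}(z,v)\le2cs^q$, which proves (11) if $s\ge\tau$. If $s\le\tau$, then $2cs^q\le s<\kappa b$ and $r=\kappa\|v\|+m(s)\le s$. So $\varphi_c(r)\le\varphi_c(s)\le r_{k+1}$, and Proposition 3.1(a) gives (11).

Second, let $k\ge1$. The point $y_k=w_k+f(x_k)-T_{x_{k-1}}(x_k)$ belongs to $F(x_k)$, and $\kappa\|y_k\|\le\rho_k$ by (5). Proposition 3.1(a) with $u=z=x_k$ and $v=y_k$ gives

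$$\rho_{k+1}\le(1+\varepsilon)\varphi_c(\rho_k).\tag{12}$$

Use (11) with $z=x^*$ if $k=0$, and (12) if $k\ge1$. By the choice of $\varepsilon_0$ we get $\rho_{k+1}\le r_{k+1}$, which closes the induction. Assertion (i) follows from $\kappa\|y_k\|\le r_k$, (10) and Proposition 3.1(b).

To prove (ii), let $r_k\le\theta_C$. Then

$$\rho_{k+1}\le r_{k+1}\le\frac{\tau_C}{2q}<\frac{\tau}{2q}=c\tau^q=\varphi_c(\theta).$$

In particular $\|x_{k+1}-x_k\|<\tau$. So Proposition 3.1(a) applies to $u=x_k$ and $(z,v)=(x_{k+1},w_{k+1})$, and (7) shows that $r<\theta$. It provides a pair $(x,0)\in\Gamma_{x_k}$ with $U_{x_k}(x,0)\le U_{x_k}(x_{k+1},w_{k+1})$. The rule (3) therefore forces $w_{k+1}=0$.

We turn to (iii). By (9) and (6), $(x_k)$ converges to some $\bar x\in V$. Since $y_k\to0$, (H0) gives $\bar x\in S$. By Lemma 2.2(b) we can choose $\eta\in(0,\theta_C]$ such that

$$\varphi_c(r)\le\sqrt\alpha\,cr^q\ \text{ on }[0,\eta],\qquad\alpha c\eta^p\le1-1/\alpha .$$

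Let $r_k\le\eta$ and put $d=\|x_k-\bar x\|$. If $d\le r_k$, apply (11) with $z=\bar x$. Otherwise apply (12), or (11) with $z=x^*$ if $k=0$. In all cases

$$\rho_{k+1}\le(1+\varepsilon)\varphi_c(\min\{d,r_k\})\le\alpha cd^q .$$

For $j\ge k+1$, (12) gives $\rho_{j+1}\le\alpha c\rho_j^q\le(1-1/\alpha)\rho_j$, and then (9) gives $\|x_{j+1}-x_j\|\le\alpha\rho_j$. Summing,

$$\|x_{k+1}-\bar x\|\le\alpha\sum_{j\ge k+1}\rho_j\le\alpha^2\rho_{k+1}\le\alpha^3cd^q=Cd^q .\qquad∎$$

If $x^*$ is not isolated, the limit $\bar x$ may differ from it. Proposition 3.1 also yields a sequence that converges to $x^*$ itself. In view of Remark 2.1, the case $p=2$ of the following corollary is [7, Theorem 3.1].

**Corollary 3.1.** *Assume (H0)–(H3) and let $C>C_*$. Every $x_0$ close enough to $x^*$ starts a sequence satisfying (2) and $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{p+1}$.*

*Proof.* Let $s=\|x_k-x^*\|$ be small. Apply Proposition 3.1(a) with $u=x_k$, $z=x^*$ and $v=T_{x_k}(x^*)-f(x^*)$. Here $m(t)=r\le s\le\theta$, so $w=0$ and

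$$\|x-x^*\|\le t-s\le t-m(t)=\varphi_c(r)\le Cs^q\le s/2 .$$

Take $x_{k+1}=x$ and repeat. ∎

## 4. Optimality analysis

Let $\mathcal P(M,L,\delta)$ be the class of problems (1), given with a starting point $x_0$, that satisfy the global hypotheses and $\|x_0-x^*\|\le\delta$.

A *method of degree $p$* is any rule that determines $x_{k+1}$ from $x_0$ and the Taylor polynomials $T_{x_0},\dots,T_{x_k}$. It may use the spaces, the whole map $G$, the numbers $M,L,\delta$ and the total number of steps. A *randomized* method also depends on a random parameter. We require its iterates to be strongly measurable for each problem, so that each iterate lies almost surely in a separable subspace. The scheme (3), with any fixed way of making its choices, is a method of degree $p$.

**Theorem 4.1.** *Let $M,L,\delta>0$ and $n\ge1$, and put $r_n^*=r_n(C_*,\delta)$.*

*(i) There are Banach spaces $X,Y$ and a map $G$ with the following property. For every method of degree $p$, deterministic or randomized, there is a polynomial $f$ such that problem (1) with $x_0=0$ belongs to $\mathcal P(M,L,\delta)$ and, almost surely,*

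$$M\operatorname{dist}(0,F(x_n))\ge r_n^*,\qquad\operatorname{dist}(x_n,S)\ge\min\{\delta,r_n^*\}.\tag{13}$$

*(ii) Let $\nu\in(0,1)$. For deterministic methods the same holds with $X=Y=\ell^1(\mathbb N)$, if both right sides of (13) are multiplied by $1-\nu$.*

The proof is a resisting-oracle argument in the sense of Nemirovski and Yudin [12]. We first describe the problems it uses.

Let $\Omega$ be $\mathbb R$ or $\mathbb N=\{0,1,\dots\}$. Call a set *small* if it is countable in the first case and finite in the second. Let $\Lambda=\Omega\times\{-1,1\}\times\Omega$, and let $J$ be a copy of $\Omega$ disjoint from $\Lambda$. Take $X=\ell^1(\Lambda\cup J)$ with unit vectors $e_i$, and $Y=\ell^1(\Omega)$ with unit vectors $g_\omega$. Put $\sigma(x)=\sum_ix(i)$, and define a linear operator $A:X\to Y$ of norm one by

$$Ae_{(\omega,\pm1,\omega')}=\pm g_\omega,\qquad Ae_j=g_0\quad(j\in J).$$

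The set

$$K=\{\delta e_j+z:\ j\in J,\ z\ge0,\ \operatorname{supp}z\subset\Lambda\}$$

is closed. In this section $c$ denotes a number in $(0,C_*]$. Define

$$G(x)=\Big\{\tfrac1M\big(\delta g_0-Ax+c\,\sigma(x)^pAx\big)\Big\}\ \text{ for }x\in K,\qquad G(x)=\emptyset\ \text{ otherwise.}$$

Let $I_1,\dots,I_n$ be disjoint small subsets of $\Lambda\cup J$, with union $D$. Let $P_k$ and $P_D$ be the coordinate projections onto $I_k$ and $D$. Let $\omega_1,\dots,\omega_n\in\Omega$ satisfy

$$\omega_k\notin\{0,\omega_1,\dots,\omega_{k-1}\},\qquad Ae_i\ne\pm g_{\omega_k}\ \text{ for }i\in I_1\cup\dots\cup I_k .\tag{14}$$

Such an $\omega_k$ can be chosen as soon as $I_1,\dots,I_k$ are known. Finally, put

$$h_k(z)=\sigma(z)^pAz+\sigma(z)^qg_{\omega_k},\qquad f(x)=\frac cM\Big(-\sigma(x)^pAx+\sum_{k=1}^nh_k(P_kx)\Big).\tag{15}$$

On $K$ the map $F$ is single-valued, and

$$MF(x)=\delta g_0-Ax+c\sum_{k=1}^nh_k(P_kx).\tag{16}$$

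**Proposition 4.1.** *With this notation and $r_k=r_k(c,\delta)$:*

*(a) $\|\nabla^qf\|\le Lc/C_*$, and the problem with $x_0=0$ belongs to $\mathcal P(M,L,\delta)$.*

*(b) If $x\in K$ is supported in $D$, then $M\|F(x)\|\ge\max\{r_n,\ c(\|x\|/n)^q-n\gamma_c\}$.*

*(c) Every $\bar x\in S$ satisfies $\|\bar x-P_D\bar x\|\ge\min\{\delta,r_n\}$.*

*Proof.* (a) The function $f$ is a homogeneous polynomial of degree $q$, so $\nabla^qf$ is constant. Its value at $(e_{i_1},\dots,e_{i_q})$ is $Lc/C_*$ times the vector

$$\begin{cases}g_{\omega_k}&\text{if }i_1,\dots,i_q\text{ all lie in one set }I_k,\\[2pt] -\frac1q(Ae_{i_1}+\dots+Ae_{i_q})&\text{otherwise.}\end{cases}$$

These vectors have norm at most one. On an $\ell^1$ space, the norm of a multilinear map is its supremum over tuples of vectors $e_i$. This gives the bound on $\nabla^qf$, hence (H2). Hypotheses (H0) and (H1) are clear.

Let $x\in K$ and $y'\in Y$. Since $D$ is small, each $\pm g_\omega$ equals $Ae_i$ for some $i\in\Lambda\setminus D$. So there is $z\ge0$, supported in $\Lambda\setminus D$, with $Az=M(F(x)-y')$ and $\|z\|=M\|F(x)-y'\|$. Then $x+z\in K$, and $F(x+z)=y'$ by (16). This proves (H3). For $j\in J\setminus D$, the point $x^*=\delta e_j$ is a solution of norm $\delta$.

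(b) Put $t_k=\sigma(P_kx)=\|P_kx\|$. By (16), $MF(x)=W_n$, where

$$W_0=\delta g_0,\qquad W_k=W_{k-1}-(1-ct_k^p)AP_kx+ct_k^q\,g_{\omega_k}.$$

By (14), both $W_{k-1}$ and $AP_kx$ vanish at the coordinate $\omega_k$. Lemma 2.2(c) therefore gives

$$\|W_k\|\ge\big(\|W_{k-1}\|-|m_c(t_k)|\big)_++ct_k^q\ge\varphi_c(\|W_{k-1}\|).\tag{17}$$

Some $t_k$ is at least $\|x\|/n$, and $\varphi_c(r)\ge r-\gamma_c$. Thus $\|W_n\|\ge c(\|x\|/n)^q-n\gamma_c$. If $\delta\le\tau_c$, then $r_1=\varphi_c(\delta)$, and (17) also gives $\|W_n\|\ge r_n$.

Now let $\delta>\tau_c$. Write $x=\delta e_j+z$ as in the definition of $K$. Let $I_l$ be the set containing $j$, and put $t=t_l\ge\delta$. Move the term $-(1-ct^p)\delta g_0$ from the $l$-th increment into $W_0$, which becomes $c\delta t^pg_0$. This leaves $W_n$ unchanged, and (17) still holds for $k\ne l$. Hence

$$\|W_{l-1}\|\ge c\delta t^p-(l-1)\gamma_c,\qquad\|W_l\|\ge(\|W_{l-1}\|-\beta)_++ct^q,$$

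where $\beta=|1-ct^p|\,(t-\delta)$. Moreover

$$c\delta t^p+ct^q-\beta=\begin{cases}2ct^q-t+\delta&\text{if }ct^p\le1,\\ 2c\delta t^p+t-\delta&\text{if }ct^p\ge1.\end{cases}$$

Since $t\ge\delta>\tau_c$, both expressions are at least $2c\delta^q=r_1$. It follows that

$$\|W_l\|\ge\max\{r_1-(l-1)\gamma_c,\ c\tau_c^q\}\ge r_l,$$

where the last inequality follows by induction from Lemma 2.2(a). Applying (17) for $k>l$, we get $\|W_n\|\ge r_n$.

(c) Write $\bar x=\delta e_j+z$. If $j\notin D$, then $\|\bar x-P_D\bar x\|\ge\delta$. If $j\in D$, then $P_D\bar x\in K$, and (16) gives $A(\bar x-P_D\bar x)=MF(P_D\bar x)$. By (b), this vector has norm at least $r_n$. ∎

*Proof of Theorem 4.1.* (i) Take $\Omega=\mathbb R$ and $c=C_*$. Let $f_k$ denote the function (15) with the sum stopped at $k$; in $f_0$ the sum is empty.

Suppose that $I_l$ and $\omega_l$ have been chosen for $l<k$, and let $x_k$ be the $k$-th iterate of the method on $f_{k-1}$. A separable subspace of $X$ is supported in a countable set. So there is a nonrandom countable set $I_k$, disjoint from the earlier ones, such that $x_k$ is almost surely supported in $I_1\cup\dots\cup I_k$. Choose $\omega_k$ as in (14).

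For $l>k\ge0$ we have $P_lx_k=0$ almost surely. As $h_l$ is homogeneous of degree $p+1$, the function $h_l\circ P_l$ and its first $p$ derivatives vanish at $x_k$. Thus $f_k,\dots,f_n$ have the same Taylor polynomial at $x_k$. By induction on $k$, the method almost surely produces $x_0,\dots,x_k$ on each of $f_{k-1},\dots,f_n$.

In particular, its $n$-th iterate on $f=f_n$ is $x_n$, which is supported in $D$. Since $F(x_n)$ is empty when $x_n\notin K$, Proposition 4.1 gives (13).

(ii) Take $\Omega=\mathbb N$, choose $c<C_*$ with $r_n(c,\delta)>(1-\nu)r_n^*$, and let $\zeta\in(0,1)$. The iterates may have infinite support, so we modify the construction. Put $\Pi_0=0$.

Once $x_k$ is known, choose a bounded projection $\Pi_k$ of $X$ onto $\operatorname{span}\{x_0,\dots,x_k\}$ that depends on finitely many coordinates. This is possible because the coordinate functionals separate points. Then choose the finite set $I_k$ so large that $D_k=I_1\cup\dots\cup I_k$ contains those coordinates and

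$$\|(\mathrm{Id}-P_{D_k})\Pi_k\|\le\zeta,\qquad\|x_k-P_{D_k}x_k\|\le\zeta .$$

In (15), and in the functions on which the method is run, replace $P_k$ by $\tilde P_k=P_k(\mathrm{Id}-\Pi_{k-1})$. Call the final function $\tilde f$, and put $\tilde F=\tilde f+G$. The operator $\tilde P_k$ vanishes at $x_0,\dots,x_{k-1}$. So, as in (i), the method produces $x_0,\dots,x_n$ on $\tilde f$.

Let $f$ be the unmodified function (15) for the same $I_k$ and $\omega_k$. We have $\|\tilde P_k-P_k\|\le\zeta$. Hence $\tilde f-f$ is a homogeneous polynomial of degree $q$ with $\|\nabla^q(\tilde f-f)\|\le N\zeta$, where $N$ depends only on $n,p,L$. Since $c<C_*$, hypothesis (H2) holds for $\tilde f$ when $\zeta$ is small. Also, $\tilde f-f$ depends only on the coordinates in $D$, so the proof of (H3) and the solution $x^*$ are unchanged.

By Proposition 4.1(b) there is $N'$, independent of $\zeta$ and of the sets $I_k$, such that $\|x\|^q\le N'\|F(x)\|$ for all $x\in K$ supported in $D$. For such $x$ and small $\zeta$,

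$$M\|\tilde F(x)\|\ge(1-NN'\zeta)M\|F(x)\|\ge(1-NN'\zeta)\,r_n(c,\delta)=:\tilde r .$$

The proof of Proposition 4.1(c) now gives $\operatorname{dist}(x_n,\tilde F^{-1}(0))\ge\min\{\delta,\tilde r\}-\zeta$. Taking $\zeta$ small enough completes the proof. ∎

Together, the two theorems determine the minimax error.

**Corollary 4.1.** *Let $n\ge1$ and $r_n^*=r_n(C_*,\delta)$. The infimum of the bounds that a method of degree $p$ can guarantee on $\mathcal P(M,L,\delta)$ after $n$ evaluations is*

$$r_n^*/M\ \text{ for }\operatorname{dist}(0,F(x_n)),\qquad\min\{\delta,r_n^*\}\ \text{ for }\operatorname{dist}(x_n,S).$$

*Let $\tau_*=\big(p!/(2ML)\big)^{1/p}$, $\delta\ge\tau_*$ and $0<\xi\le\tau_*/(2q)$. The least $n$ for which the second infimum is at most $\xi$ equals*

$$\frac1p\Big(\frac\delta{\tau_*}\Big)^{p+1}+\log_{p+1}\log\frac{\tau_*}\xi+O(1),$$

*where $O(1)$ is bounded in terms of $p$ alone.*

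*Proof.* The lower bounds are those of Theorem 4.1. For the upper bounds, use Theorem 3.1(i) and let $C\downarrow C_*$. The bound $\delta$ on the distance is achieved by staying at $x_0$.

For the count, note that $\tau_*=\tau_{C_*}$, and write $\theta_*=\theta_{C_*}$. The first index $k\ge1$ with $r_k^*\le\theta_*$ equals

$$\frac{r_1^*}{\gamma_{C_*}}+O(1)=\frac1p\Big(\frac\delta{\tau_*}\Big)^q+O(1),$$

and at this index $r_k^*>\tau_*/(2q)$. For $j\ge k$, Lemma 2.2(b) gives

$$C_*^{1/p}r_{j+1}^*\ge\big(C_*^{1/p}r_j^*\big)^q,\qquad\frac{r_{j+1}^*}{\theta_*}\le\frac13\Big(\frac{r_j^*}{\theta_*}\Big)^q .$$

The numbers $C_*^{1/p}\tau_*$ and $\theta_*/\tau_*$ depend only on $p$. So reaching $\xi$ takes $\log_q\log(\tau_*/\xi)+O(1)$ further steps. ∎
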